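\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bB}{\mathbf B}
\newcommand{\bV}{\mathbf V}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\bC}{\mathbf C}
\newcommand{\bT}{\mathbf T}
\newcommand{\bz}{\mathbf z}
\newcommand{\se}{\sigma_\varepsilon}

\title{\bfseries Stationarity in Smoothed Least-Absolute Conditional
Multidimensional Scaling via Comparison with a Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed least-absolute conditional multidimensional scaling is fitted by a
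reweighted SMACOF iteration. Ling (2026) proved that its noncollapsed
accumulation points are stationary, with an $O(1/N)$ bound on the smallest
squared gradient. We give a short proof of the whole theorem by evaluating the
quadratic majorizer at a gradient step. The proof needs no lower bound on
weights or curvature, no control of displacements, and no computation of the
objective's derivatives. It also removes a condition-number factor from the
rate.
\end{abstract}

\section{Introduction}
Multidimensional scaling (MDS) represents objects by points whose distances
match observed dissimilarities. In conditional MDS, some coordinates are linear
functions of known covariates and the others are latent \citep{bui2024}. To
limit the effect of outliers, \citet{lingbui2026} fit this model with the Fair
loss, and \citet{ling2026} with the shifted Charbonnier loss
\[
\rho_\varepsilon(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon,\qquad\varepsilon>0.
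\]

The main theorem of \citet[Theorem~3.4]{ling2026} concerns stationarity of the
resulting iteration. Its proof, the only one we know, first shows that the
updates become short. Compactness bounds the residuals, the residual bound keeps
the weights away from zero, and a spectral comparison gives a uniform lower
curvature bound $\mu$. The first-update displacements are then square summable.
An explicit gradient formula and an upper curvature bound $L$ transfer this
estimate to the gradients, with constant $L^2/\mu$.

We show that the upper bound alone suffices. Each accepted iterate achieves the
decrease that the majorizer guarantees for a gradient step of size $1/L$.
Summing these decreases bounds the gradients directly, with constant $L$.
Boundedness enters only in the last assertion, to show that the late iterates
have gradients at all.

The tools are known. Residual reweighting in MDS goes back to
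\citet{heiser1988}; see also \citet{deleeuwlange2009} and \citet{deleeuw2024}.
The Cauchy--Schwarz bound for distances is due to \citet{deleeuw1977}. Both
inequalities are built into the algorithm and appear in Ling's proof. Evaluating
a majorizer at a gradient step is a standard device, and the closest statement
is \citet[Proposition~2.8]{lange2021}. That proposition assumes a differentiable
objective and iterates that minimize the majorizer, and neither holds here in
general. Our contribution is to observe that the device survives both collapsed
pairs and additional inner updates, and that it replaces the entire
lower-curvature analysis. No cited result is used in the proof.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:algorithm} describes
the iteration and proves the theorem. Section~\ref{sec:comparison} compares the
constants with the original ones.

\section{Model and Residual Majorization}\label{sec:model}
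We keep the notation of \citet{ling2026}. Let $\mathcal P$ be a nonempty set of
active pairs $k=(i,j)$, $1\le i<j\le n$, with weights $w_k>0$ and
dissimilarities $\delta_k\ge0$. Sums over $k$ run over $\mathcal P$. The
covariates $\bV\in\R^{n\times q}$ are given. The unknown is
$\X=(\bU,\bB)\in\R^{n\times p}\times\R^{q\times q}$, and this space carries the
Frobenius inner product. For $q=0$, everything involving $\bV$ or $\bB$ is
dropped. With $\mathbf u_i^\top$ and $\mathbf v_i^\top$ the rows of $\bU$ and
$\bV$, define the linear maps
\[
A_k\X=\bigl(\mathbf u_i-\mathbf u_j,\ \bB^\top(\mathbf v_i-\mathbf v_j)\bigr)
\in\R^{p+q}.
\]
The distances, residuals, and objective are
\[
d_k(\X)=\|A_k\X\|,\qquad r_k(\X)=\delta_k-d_k(\X),\qquad
\se(\X)=\sum_kw_k\rho_\varepsilon(r_k(\X))\ge0.
\]
The iterates lie in $\Omega_0=\{\X:\mathbf1^\top\bU=0\}$. Gradients are taken in
the full space. They agree with gradients on $\Omega_0$, since $\se$ is
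invariant under a common translation of the rows of $\bU$.

\begin{assumption}[Connectivity and rank]\label{ass:regularity}
The active pairs connect all $n$ objects, $\mathbf1^\top\bV=0$, and $\bV$ has
rank $q$.
\end{assumption}

Call $\X$ \emph{noncollapsed} if $d_k(\X)>0$ whenever $\delta_k>0$. These points
form an open set $\mathcal D$. The objective is continuously differentiable on
$\mathcal D$, because $d_k$ is smooth where it is positive and a term with
$\delta_k=0$ is a smooth function of $\|A_k\X\|^2$.

\begin{lemma}[Reweighting]\label{lem:residual}
For any $\Y$, put $q_k(\Y)=w_k/\sqrt{r_k(\Y)^2+\varepsilon^2}$ and
$\Phi_{\Y}(\X)=\frac12\sum_kq_k(\Y)r_k(\X)^2$. Then, for all $\X$,
\[
\se(\X)-\se(\Y)\le\Phi_{\Y}(\X)-\Phi_{\Y}(\Y).
\]
\end{lemma}
\begin{proof}
For $b>0$, the inequality $(a-b)^2\ge0$ reads $a-b\le(a^2-b^2)/(2b)$. Take
$a=\sqrt{r_k(\X)^2+\varepsilon^2}$ and $b=\sqrt{r_k(\Y)^2+\varepsilon^2}$,
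multiply by $w_k$, and sum.
\end{proof}

\section{Conditional SMACOF and Stationarity}\label{sec:algorithm}
\subsection{The update and the acceptance rule}
At the outer iterate $\X^{[v]}$, write $\sigma_v=\se(\X^{[v]})$,
$q_k^{[v]}=q_k(\X^{[v]})$, and $\Phi_v=\Phi_{\X^{[v]}}$. Set
\[
M_v=\sum_kq_k^{[v]}A_k^\top A_k,\qquad
\bz_k^{[v]}=\frac{\delta_k}{d_k(\X^{[v]})}\,A_k\X^{[v]},
\]
where $\delta_k/d_k$ is read as zero if $d_k=0$. The first inner update
$\bT_v=(\bU^{[v,1]},\bB^{[v,1]})\in\Omega_0$ is a solution of
\begin{equation}
M_v\bT_v=\sum_kq_k^{[v]}A_k^\top\bz_k^{[v]}.
\label{eq:update}
\end{equation}
These are least-squares normal equations, so a solution exists, and it can be
centered. The next outer iterate is any point of $\Omega_0$ with
\begin{equation}
\Phi_v(\X^{[v+1]})\le\Phi_v(\bT_v).
\label{eq:acceptance}
\end{equation}

This is the iteration of \citet{ling2026} in operator form, and
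\eqref{eq:acceptance} is the hypothesis by which that paper allows additional
inner updates. To see the correspondence, note that $\sum_ka_kA_k^\top A_k$ maps
$(\bU,\bB)$ to $(\bH_a\bU,\bV^\top\bH_a\bV\bB)$, where $\bH_a$ is the graph
Laplacian with edge weights $a_k$. Let $\bH^{[v]}$ and $\bC^{[v]}$ be the
Laplacians with weights $q_k^{[v]}$ and $q_k^{[v]}\delta_k/d_k(\X^{[v]})$, and
let $\bG^{[v]}=\bV^\top\bH^{[v]}\bV$. Then
$M_v(\bU,\bB)=(\bH^{[v]}\bU,\bG^{[v]}\bB)$, and \eqref{eq:update} reads
\[
\bH^{[v]}\bU^{[v,1]}=\bC^{[v]}\bU^{[v]},\qquad
\bG^{[v]}\bB^{[v,1]}=\bV^\top\bC^{[v]}\bV\bB^{[v]}.
\]
Ling adds $\mathbf1\mathbf1^\top/n$ to $\bH^{[v]}$ in the first equation, which
selects the centered solution.

Fix any $L>0$ that bounds the operator norms of all $M_v$. Since
$0<q_k^{[v]}\le w_k/\varepsilon$, one choice, independent of the start, is
\begin{equation}
L=\frac1\varepsilon\Bigl\|\sum_kw_kA_k^\top A_k\Bigr\|.
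\label{eq:L}
\end{equation}

\subsection{Comparison with a gradient step}
The vector $\Gamma_v=M_v(\X^{[v]}-\bT_v)$ is defined at every iterate, collapsed
or not.

\begin{lemma}[Gradient-step decrease]\label{lem:descent}
If \eqref{eq:update} and \eqref{eq:acceptance} hold, then
\[
\sigma_{v+1}\le\sigma_v-\frac{\|\Gamma_v\|^2}{2L}.
\]
If $\se$ is differentiable at $\X^{[v]}$, then $\nabla\se(\X^{[v]})=\Gamma_v$.
\end{lemma}
\begin{proof}
Put $c=\sigma_v-\Phi_v(\X^{[v]})$ and
\[
P(\X)=c+\tfrac12\sum_kq_k^{[v]}
\bigl(\delta_k^2-2\langle\bz_k^{[v]},A_k\X\rangle+\|A_k\X\|^2\bigr).
\]
Cauchy--Schwarz gives $\langle\bz_k^{[v]},A_k\X\rangle\le\delta_kd_k(\X)$, with
equality at $\X^{[v]}$, even when $d_k(\X^{[v]})=0$. Together with
Lemma~\ref{lem:residual}, this yields
\begin{equation}
\se\le c+\Phi_v\le P,\qquad\text{with equality throughout at }\X^{[v]}.
\label{eq:sandwich}
\end{equation}
The quadratic $P$ has Hessian $M_v$, with $0\preceq M_v\preceq LI$, and
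$\nabla P(\X)=M_v(\X-\bT_v)$ by \eqref{eq:update}. Thus $\bT_v$ minimizes $P$
over the full space, and $\nabla P(\X^{[v]})=\Gamma_v$. By \eqref{eq:sandwich}
and \eqref{eq:acceptance},
\begin{equation}
\begin{aligned}
\sigma_{v+1}&\le c+\Phi_v(\X^{[v+1]})\le c+\Phi_v(\bT_v)\le P(\bT_v)\\
&\le P\Bigl(\X^{[v]}-\frac{\Gamma_v}{L}\Bigr)
\le\sigma_v-\frac{\|\Gamma_v\|^2}{L}+\frac{\|\Gamma_v\|^2}{2L}.
\end{aligned}
\label{eq:chain}
\end{equation}
Finally, $P-\se$ attains its minimum at $\X^{[v]}$, so its gradient there is
zero if it exists.
\end{proof}

\subsection{Stationarity and the gradient bound}
\begin{theorem}[Ling's stationarity theorem, with a smaller constant]
\label{thm:main}
Let $(\X^{[v]})_{v\ge0}$ be a sequence in $\Omega_0$ satisfying
\eqref{eq:update} and \eqref{eq:acceptance}. Then $\sigma_v$ is nonincreasing,
with limit $\bar\sigma\ge0$, and the following hold.
\begin{enumerate}
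\item[(a)] At every iterate where $\se$ is differentiable,
\[
\nabla_{\bU}\se(\X^{[v]})=\bH^{[v]}(\bU^{[v]}-\bU^{[v,1]}),\qquad
\nabla_{\bB}\se(\X^{[v]})=\bG^{[v]}(\bB^{[v]}-\bB^{[v,1]}).
\]
\item[(b)] If $\se$ is differentiable at every iterate, then for all $N\ge1$,
\[
\min_{0\le v<N}\|\nabla\se(\X^{[v]})\|^2\le\frac{2L(\sigma_0-\bar\sigma)}{N}.
\]
\item[(c)] Every accumulation point $\X^\ast$ has $\se(\X^\ast)=\bar\sigma$. If
$\X^\ast$ is noncollapsed, then $\nabla\se(\X^\ast)=0$.
\item[(d)] Under Assumption~\ref{ass:regularity}, the sequence is bounded. If,
in addition, all accumulation points are noncollapsed, then all are stationary,
all sufficiently late iterates are noncollapsed, and
$\nabla\se(\X^{[v]})\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:descent} gives monotonicity and (a). Summing its inequality gives
\[
\sum_{v=0}^\infty\|\Gamma_v\|^2\le2L(\sigma_0-\bar\sigma).
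\]
This proves (b) and shows that $\Gamma_v\to0$. Part (c) follows on passing to
the limit along a subsequence, because $\se$ is continuous everywhere and
$\nabla\se$ is continuous on the open set $\mathcal D$.

For (d), the inequality $d_k\le\delta_k+\varepsilon+\rho_\varepsilon(r_k)$ gives
\begin{equation}
\sum_kw_k\|A_k\X\|\le\se(\X)+\sum_kw_k(\delta_k+\varepsilon).
\label{eq:norm}
\end{equation}
The left side is a norm on $\Omega_0$. Indeed, if it vanishes, connectivity
makes all rows of the centered matrix $[\bU,\bV\bB]$ equal, hence zero, and
$\bB=0$ by the rank condition. Since $\sigma_v\le\sigma_0$, the sequence is
bounded. Infinitely many iterates in the closed complement of $\mathcal D$ would
therefore have an accumulation point there. So if all accumulation points lie in
$\mathcal D$, the late iterates do too, and $\nabla\se(\X^{[v]})=\Gamma_v\to0$.
Stationarity follows from (c).
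\end{proof}

\section{Relation to the Original Bounds}\label{sec:comparison}
\subsection{The constant in the rate}
Parts (a), (c), and (d) contain the gradient identity and the qualitative
assertions of \citet[Theorem~3.4]{ling2026}. The rate there, under
Assumption~\ref{ass:regularity}, is $2L^2(\sigma_0-\bar\sigma)/(\mu N)$, where
$L$ has the same meaning as here,
\[
\mu=\theta\min\{\lambda_2(\bH^{[0]}),\lambda_{\min}(\bG^{[0]})\},\qquad
\theta=\frac{\varepsilon}{\sqrt{R^2+\varepsilon^2}},
\]
$\lambda_2$ is the second smallest eigenvalue, and $R$ bounds the absolute
residuals of the iterates. Since $\mu\le\|M_0\|\le L$, part (b) implies that
rate. Theorem~\ref{thm:main} therefore contains the original theorem in full.

The factor $L/\mu$ that is saved can be large. Suppose the active graph is a
path, and let $q_{\max}$ be the largest $q_k^{[0]}$. Comparison with a single
edge gives $L\ge2q_{\max}$, and comparison with the unweighted path gives
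$\mu\le2q_{\max}(1-\cos(\pi/n))$. Hence $L/\mu\ge2n^2/\pi^2$.

The factor $2$ in (b) cannot be lowered in a bound valid for all $N$. Take
$n=2$, $p=1$, $q=0$, $w_{12}=\delta_{12}=1$, and initial distance $1+t$ with
$t>0$. The first update fits exactly, so $\bar\sigma=0$, and \eqref{eq:L} gives
$L=2/\varepsilon$. For $N=1$, the two sides of (b) are
$2t^2/(t^2+\varepsilon^2)$ and $4\rho_\varepsilon(t)/\varepsilon$. Their ratio
tends to one as $t\downarrow0$.

\subsection{The intermediate results}
The intermediate theorems of the original proof remain available under
Assumption~\ref{ass:regularity}. Inequality \eqref{eq:norm} shows that the
sublevels in $\Omega_0$ are compact \citep[Theorem~3.2]{ling2026}. The first
line of \eqref{eq:chain} and Ling's comparison $q_k^{[v]}\ge\theta q_k^{[0]}$
give
\[
\sigma_v-\sigma_{v+1}\ge P(\X^{[v]})-P(\bT_v)
=\tfrac12\langle\X^{[v]}-\bT_v,M_v(\X^{[v]}-\bT_v)\rangle
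\ge\tfrac\mu2\|\X^{[v]}-\bT_v\|^2,
\]
which is the displacement estimate of \citet[Theorem~3.3]{ling2026}. It plays no
part in Section~\ref{sec:algorithm}.

\section{Discussion}
Assumption~\ref{ass:regularity} is used only in (d), and it cannot simply be
deleted there. Let $n=3$, $p=1$, $q=0$, $\mathcal P=\{(1,2)\}$, and
$\delta_{12}=1$. The iterates $\bU^{[v]}=(v,v,-2v)^\top$, with $\bT_v=0$,
satisfy \eqref{eq:update} and \eqref{eq:acceptance}. They have no accumulation
point, yet every one of them is collapsed.

The particular loss matters little. Let $\rho(r)=\varphi(r^2)$, where
$\varphi\ge0$ is concave, nondecreasing, and continuously differentiable on
$[0,\infty)$, with $\varphi'(0)>0$. With $q_k=2w_k\varphi'(r_k^2)$,
Lemma~\ref{lem:residual} is the tangent inequality for $\varphi$, and
$2\varphi'(0)$ replaces $1/\varepsilon$ in \eqref{eq:L}. The proofs of (a)--(c)
are unchanged. This covers the Fair and Cauchy losses. It also covers Tukey's
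biweight, whose weights can vanish, so that a positive lower curvature bound
need not exist.

As in the original theorem, noncollapse of an accumulation point is a
hypothesis. We make no claim about convergence of the whole sequence or about
global optimality.

\section{Conclusion}
An accepted conditional SMACOF iterate decreases the objective by at least the
amount guaranteed for a gradient step of size $1/L$. This one inequality gives
stationarity of noncollapsed accumulation points and the $O(1/N)$ gradient
bound, with no estimate of how far the iterates move.

\begin{thebibliography}{9}
\bibitem[Bui(2024)]{bui2024}
Bui, A.~T. (2024). Dimension reduction with prior information for knowledge
discovery. \emph{IEEE Transactions on Pattern Analysis and Machine
Intelligence}, 46(5), 3625--3636.

\bibitem[de~Leeuw(1977)]{deleeuw1977}
de~Leeuw, J. (1977). Applications of convex analysis to multidimensional
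scaling. In \emph{Recent Developments in Statistics}, 133--145. North-Holland.

\bibitem[de~Leeuw(2024)]{deleeuw2024}
de~Leeuw, J. (2024). Robust least squares multidimensional scaling. Working
manuscript.

\bibitem[de~Leeuw and Lange(2009)]{deleeuwlange2009}
de~Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one
dimension. \emph{Computational Statistics \& Data Analysis}, 53(7), 2471--2484.

\bibitem[Heiser(1988)]{heiser1988}
Heiser, W.~J. (1988). Multidimensional scaling with least absolute residuals. In
\emph{Classification and Related Methods of Data Analysis}, 455--462.
North-Holland.

\bibitem[Lange et~al.(2021)]{lange2021}
Lange, K., Won, J.-H., Landeros, A., and Zhou, H. (2021). Nonconvex optimization
via MM algorithms: Convergence theory. arXiv:2106.02805.

\bibitem[Ling(2026)]{ling2026}
Ling, X. (2026). Smoothed least-absolute conditional multidimensional scaling
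via iteratively reweighted majorization. arXiv preprint, November 2026.

\bibitem[Ling and Bui(2026)]{lingbui2026}
Ling, X. and Bui, A.~T. (2026). Robust conditional dimension reduction for
dissimilarity data. arXiv:2609.06284.
\end{thebibliography}
\end{document}
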